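# A Constant Price of Anarchy for Blockchain Order Books against Monopolist Miners Who Move after the Quotes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a blockchain order book, the miner decides which trades enter the block. A miner who uses this power fully sets the terms of access as a revenue-maximizing monopolist. If he can set terms for both buyers and sellers, no block size bounds the welfare loss. We show that the order of moves can bound it. A public coin selects one side, which posts irrevocable limit orders before the miner is drawn. The miner may then run any mechanism with the other side, but he cannot charge or renegotiate with the side that quoted.

We assume independent private values with finite supports, public quantities, and a single block in which each trader trades at most once. We prove that every equilibrium obtains at least 1/1968 of the first-best gains from trade, up to an additive term that vanishes with the price tick. This holds for all numbers of traders, quantities and block sizes. The distributions need not be regular, and the protocol does not use them. If an order may pass through up to $r$ successive monopolists, namely the miner and a private chain of agents, the mechanism's price of anarchy lies between $2^r/(r+1)$ and $48\cdot 41^r$.

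## I. Introduction

### A. Motivations

Liu and Duan [1] study order books in which miners match buyers with sellers so as to collect the most fees. They show that this can destroy almost all welfare, and they propose tuning the block size. Their traders state true limit prices, and their miners take the offered fees as given. Their guarantee depends on the ratio of the largest quantity to the smallest. They leave strategic prices and other degrees of miner rationality for future work.

A miner need not take fees as given. He can refuse orders, set reserve fees, or run his own auction off the chain [12]. Block validity rules cannot prevent this, because they see only the orders that he includes.

**Key Question 1.** *How much welfare is lost when traders choose their prices and the miner chooses his own mechanism?*

The loss can be unbounded at every block size. A cap on volume cannot help, since a monopolist already trades too little. One can protect one side by fixing its prices before the miner acts. That side then adds its own markup to the miner's, which is the classical problem of double marginalization [13].

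**Key Question 2.** *Can a simple rule, using no knowledge of the value distributions, bound the loss caused by such a miner?*

Two lines of work are closest to ours. The first approximates the first-best gains from trade, which in general cannot be attained exactly [3]. Brustle *et al.* [4] analyzed the rule that lets a random side make the offer. Deng *et al.* [5] proved that it obtains a constant fraction of the first best in bilateral trade. Babaioff *et al.* [6] extended this to matching markets, and Bei *et al.* [7] obtained the fraction $1/e$. Bergemann *et al.* [8] showed that the second best is at least half of the first best in a general class of multidimensional markets. None of these mechanisms is run by an operator who maximizes his own revenue.

The second line studies such an operator. Hajiaghayi *et al.* [9] showed that a profit-maximizing broker can realize a vanishing fraction of the gains from trade. J. Liu *et al.* [10] let a seller move before a monopolist intermediary, and found that the seller can lose almost all her revenue even with regular distributions. The positive results in [9], [10], [11] need assumptions on the shape of the distributions. To our knowledge, no constant guarantee on gains from trade was known under a revenue-maximizing intermediary without such assumptions.

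### B. Contributions

All results concern the one-block model of Section II, with independent values and public quantities.

- *One description for several kinds of miner.* A myopic miner facing openly revisable fees has depth 0, in a sense defined below. A monopolist has depth 1. Each further monopolist between a trader and the miner adds one to the depth.
- *A constant price of anarchy (PoA).* If a random side quotes first and the miner cannot charge that side, the PoA is at most $48\cdot41^r$ for any population of miners of depth $r$. We have not optimized the constants.
- *Both ingredients are needed.* Against a monopolist, the PoA is infinite if the quoting side is fixed, or if the miner can set terms for both sides.
- *The cost of a longer supply chain.* The PoA of the mechanism is at least $2^r/(r+1)$, so it grows exponentially in the depth.

The coin comes from [4], [5], and Lemma 1 adapts an argument of [7]. The use of thresholds and deviations follows the literature on prophet inequalities [14] and smooth mechanisms [15]. The main new step is a recursion over markets whose values have been replaced by virtual values several times.

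Section II gives the model. Sections III and IV answer the two key questions, and Section V concludes. All proofs are in Section VI.

## II. System Model and Problem Formulation

### A. Decision Models of Buyers, Sellers, and Miners

| Notation | Meaning |
|---|---|
| $R_k$, $C_n$ | Per-unit value of buyer $k$, per-unit cost of seller $n$ |
| $a_j$ | Lot size of book $j$ |
| $A$ | Block size, in pairs |
| $\epsilon$ | Price tick |
| $\alpha_m$ | Mining power of miner $m$ |
| $\Phi^i_k$, $\Psi^i_n$ | $i$-fold virtual value and virtual cost |

*1) Traders.* There are $K$ buyers and $N$ sellers, all risk neutral. The variables $R_k$ and $C_n$ are private and mutually independent, with finite supports in $[0,1]$. Traders and miners know the distributions, which may differ between traders.

*2) Books.* There are finitely many public books. Book $j$ has a set of buyers $\mathcal K_j$, a set of sellers $\mathcal N_j$, and a lot size $a_j>0$. A buyer and a seller share at most one book. If they share book $j$, they can trade $a_{kn}=a_j$ units.

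A market with equal quantities is a single book. In [1], buyer $k$ and seller $n$ trade $\min\{b_k,q_n\}$ units. This is the case with two books of lot $z$ for each quantity $z$, namely $\{b_k=z\}\times\{q_n\ge z\}$ and $\{b_k>z\}\times\{q_n=z\}$. One book per pair gives an arbitrary compatibility graph.

*3) Blocks.* A block is a matching of at most $A\ge1$ pairs, each of which shares a book. For independent, finitely supported real variables $X=(X_k)$ and $Y=(Y_n)$, put
$$W(X,Y)=\mathbb E\max_{\text{blocks }M}\sum_{(k,n)\in M}a_{kn}(X_k-Y_n).$$
The social optimum is $sw^{\rm opt}=W(R,C)$. For $A\ge\min\{K,N\}$ it equals the unconstrained first-best gains from trade.

*4) Virtual values.* Write a finitely supported variable as $X=x(u)$, where the rank $u$ is uniform on $(0,1]$ and $x$ is nonincreasing and left-continuous. Its ironed virtual value $\varphi X$ is the slope at $u$ of the least concave majorant of $u\mapsto ux(u)$. We use three standard facts from Myerson's theory [2].

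- **(V1)** $\varphi X$ is a nondecreasing function of $X$, and $\varphi X\le X$.
- **(V2)** $\int_0^s(\varphi X)(u)\,du\ge s\,x(s)$ for all $s\in(0,1]$.
- **(V3)** Let a buyer of value $X$ choose optimally from a menu of expected quantities $z$ and payments that includes $(0,0)$. His expected payment is at most $\mathbb E[z\,\varphi X]$. Any rule $z\ge0$ that is a nondecreasing function of $\varphi X$ can be implemented with equality.

The virtual cost is $\psi Y=-\varphi(-Y)\ge Y$. The mirror image of (V3) says that a seller's expected receipts are at least $\mathbb E[z\,\psi Y]$. Trader by trader, define
$$\Phi^0=R,\quad\Phi^{i+1}=\varphi\Phi^i,\qquad\Psi^0=C,\quad\Psi^{i+1}=\psi\Psi^i .$$

### B. Dynamic Game Formulation

**Stage 0.** The protocol names one side the *makers*. The traders on the other side are the *takers*.

**Stage I.** The makers move simultaneously. In each of his books $j$, a maker posts either no quote or one lot price in $\epsilon\mathbb Z\cap[0,a_j]$. The quote is public, irrevocable, and open to every taker in the book. At most one of his quotes is filled. Makers pay no fee and take no further action.

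**Stage II.** Miner $m$ is drawn with probability $\alpha_m$, independently of everything else. He sees the quotes, deals with the takers, and publishes a block of filled quotes. The other quotes expire.

Fix the behavior in Stage II, including tie breaking, for every quote profile. Stage I is then a finite Bayesian game, so it has a Bayes–Nash equilibrium, possibly mixed. The welfare $sw$ is the expectation of $\sum a_{kn}(R_k-C_n)$ over the published block. As in [1], fees are transfers.

The PoA is the supremum, over markets with $sw^{\rm opt}>0$, of the upper limit as $\epsilon\to0$ of $sw^{\rm opt}/sw$ at the worst equilibrium.

## III. Game Theoretic Analysis for Poor PoA

We describe the case in which the sellers are the makers. The other case is its mirror image. Let $p_{kn}$ be seller $n$'s quote in the book that he shares with buyer $k$.

### A. Stage II: Miners' Selfish Behavior

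A *myopic miner* selects a block of largest total fee, as in [1]. Each taker signs any quotes he likes and attaches to each a nonnegative fee, payable if it is filled. Fees are visible and can be revised, as in priority gas auctions [18].

We therefore use the equilibrium notion of menu auctions [16]. A *fee equilibrium* consists of signatures, fees and a block of largest fee. No taker may have a revision that strictly benefits him in every resulting block of largest fee.

**Proposition 1 (Myopic miner).** *In every fee equilibrium, the block maximizes $\sum(a_{kn}R_k-p_{kn})$.*

A *monopolist miner* sees the quotes and then commits to a mechanism for the takers that maximizes his expected revenue. Participation is voluntary.

A taker may also reach this miner only through a private chain of agents, such as a wallet and a relay. Each agent sees the terms offered to him and offers profit-maximizing terms to the next party. As usual, an indifferent party follows the recommendation of the party above.

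**Proposition 2 (Monopolist miner).** *If buyer $k$ reaches a monopolist through $\ell_k\ge0$ agents, the block maximizes $\sum(a_{kn}\Phi_k^{\ell_k+1}-p_{kn})$.*

This is a consequence of Myerson's theory; see [10] for a single item. The next definition contains all that we need from the two propositions.

**Definition 1 (Depth).** Miner $m$ has *depth $r$* if there are scores $s^m_k$, each a function of $R_k$ alone, with
$$\Phi^r_k\le s_k^m\le R_k,$$
such that for all quotes and values his block maximizes $\sum(a_{kn}s_k^m-p_{kn})$. Ties may be broken arbitrarily. When the buyers are the makers, the same must hold with seller scores between $C_n$ and $\Psi_n^r$.

By (V1), depth $r$ includes all smaller depths. In particular, every mixture of myopic and monopolist miners without agents has depth 1.

### B. PoA without a Random Side

**Theorem 1 (Unbounded loss).** *For every block size, the PoA is infinite in each of these cases:*

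1. *The miner runs a profit-maximizing mechanism with both sides.*
2. *The same side always makes, and the miner is a monopolist.*

The proof uses the standard equal-revenue example. The failure in the first case is known [9].

*Theorem 1 answers Key Question 1: neither the block size nor the protection of one fixed side limits the damage done by a monopolist.*

## IV. Our Random-Maker Mechanism

### A. The Mechanism and Its PoA

**Algorithm 1: Random-maker mechanism**

1. Toss a public fair coin to choose the makers.
2. Collect their quotes before the miner is drawn.
3. Accept any block of quotes signed by takers, and settle each trade at the maker's price.

**Theorem 2 (PoA under the random-maker mechanism).** *Suppose that every miner has depth $r$. In every market of Section II, every equilibrium satisfies*
$$sw^{\rm opt}\le(15e)^r\,\big[\,48\,sw+2(K+N)\epsilon\,\big].$$
*Hence $\mathrm{PoA}\le48\cdot41^r$. For any mixture of myopic and monopolist miners without agents, $\mathrm{PoA}\le1968$.*

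We explain the idea for $r=1$. The makers face takers whose values have been replaced by virtual values. A deviation argument shows that the equilibrium welfare is at least a constant times $W(\Phi^1,\Psi^1)$. This is not enough, since $W(\Phi^1,\Psi^1)$ is the profit of the two-sided monopolist in Theorem 1 and can be negligible.

Now consider the intermediate market $(\Phi^1,C)$. Part of its surplus can be captured by sellers' prices, and the equilibrium in which sellers make accounts for that part. The rest can be captured by buyers' prices. Such prices concede virtual costs to the sellers, so this part is at most a constant times $W(\Phi^1,\Psi^1)$, which we have already bounded. The market $(R,\Psi^1)$ is handled in the same way. Together, the two intermediate markets contain a constant fraction of the optimum.

### B. Dependence on the Depth

**Theorem 3 (Exponential growth).** *Let $r\ge1$, and let each taker reach a monopolist miner through $r-1$ agents. The PoA of the random-maker mechanism is at least $2^r/(r+1)$, even with one buyer and one seller.*

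*Theorems 2 and 3 answer Key Question 2: when a random side commits first, the worst-case loss is bounded in terms of the number of successive monopolists alone, and it is exponential in that number.*

## V. Conclusion

A miner who can set terms for both sides of an order book can destroy almost all gains from trade. If a random side commits to its prices first and is beyond his reach, a constant fraction survives in every equilibrium.

Our analysis does not cover private quantities, correlated values, or orders that remain open over several blocks. It also does not cover a myopic miner who receives sealed fees from takers with private values. The best constant for $r=1$ remains open.

## VI. Model Analysis

### A. Stage II Analysis

**Proof of Proposition 1.** The exchange step below is in the spirit of Shapley [17].

Put $w_{kn}=a_{kn}R_k-p_{kn}$. Let $M$ be the equilibrium block and $F$ its total fee. Buyer $k$'s payoff $u_k$ is nonnegative, since he may sign nothing. Let $\lambda$ be the smallest fee in $M$ if $|M|=A$, and $0$ otherwise. Let $\pi_n$ be the fee on seller $n$'s pair if he is matched, and $\lambda$ otherwise. We claim that $u_k\ge w_{kn}-\pi_n$ for every quoted pair.

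Delete $n$'s pair from $M$. If he has none and $|M|=A$, delete a pair of fee $\lambda$ instead. The result $M_0$ avoids $n$, has at most $A-1$ pairs, and has fee $F-\pi_n$. Let $M'$ be a block of largest fee among those that avoid $k$.

Exchange between $M'$ and $M_0$ the edges of the component of $M'\triangle M_0$ that contains $n$. This is a path, possibly empty, which leaves $n$ along an edge of $M'$. Every buyer on it is covered by $M'$, so $k$ is not on it. The new $M'$ therefore avoids both $k$ and $n$.

If the path has odd length, $M'$ loses one pair and $M_0$ gains one. Otherwise the sizes do not change. In that case, if $|M'|=A$, also exchange a component with one more edge in $M'$ than in $M_0$. All its vertices are covered by $M'$, so it avoids $k$ and $n$.

Now $M'$ has at most $A-1$ pairs. Also $M_0$ is a block, so its fee is at most $F$. The exchanges preserve the combined fee, so $M'$ has lost at most $\pi_n$. Hence, if $k$ signs only $n$'s quote with any fee above $\pi_n$, every block of largest fee contains $(k,n)$. This proves the claim.

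Since $\pi_n\ge\lambda\ge0$, every block has $w$-weight at most
$$\sum_ku_k+\sum_n(\pi_n-\lambda)+A\lambda=\sum_ku_k+F,$$
which is the weight of $M$. ∎

**Proof of Proposition 2.** First suppose that there are no agents. The miner's revenue is the takers' total payment minus the filled quotes. By (V3), its expectation is at most $\mathbb E\sum(a_{kn}\Phi^1_k-p_{kn})$, summed over his block.

Maximize this sum at each value profile, breaking ties by a fixed order on blocks. Buyer $k$'s lot is then a nondecreasing function of $\Phi_k^1$, so (V3) shows that the maximum is attained as revenue. Every optimal mechanism must therefore choose a maximizing block with probability one.

Next, let an agent face a menu from above and serve a party of value $X$. By (V3), his profit is at most $\mathbb E[z\,\varphi X-\text{payment}]$, where $(z,\text{payment})$ is the option that he takes from the menu. Maximizing separately for each value of $\varphi X$ gives a nondecreasing rule, so he can attain this maximum. He thus chooses as a buyer of value $\varphi X$ would. By induction, the miner faces a buyer of value $\Phi_k^{\ell_k}$, and the first part applies. ∎

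### B. PoA Analysis without a Random Side

**Proof of Theorem 1.** Take one unit lot and one seller of cost $0$. Take one buyer with values $2^{i-L}$ for $0\le i\le L$, where
$$\Pr(R\ge2^{i-L})=2^{-i}\quad(i<L),\qquad\Pr(R=1)=\tfrac32\,2^{-L}.$$
Price $1$ earns $\frac32 2^{-L}$, and every other price in the support earns $2^{-L}$. Thus $\varphi R=1$ when $R=1$, and $\varphi R<0$ otherwise.

The seller must receive a nonnegative amount. By (V3) and Proposition 2, a two-sided monopolist serves only $R=1$, and so does a monopolist facing any quote from the seller. Hence $sw\le\frac32 2^{-L}$, while $sw^{\rm opt}=\mathbb ER\ge(L-1)2^{-L-1}$. The ratio is at least $(L-1)/3$. If the buyers always make, reflect the example by $x\mapsto1-x$. ∎

### C. Random-Maker Mechanism Analysis

We prove five lemmas and then Theorem 2. In a *market* $(X,Y)$, each $X_k$ is a function of $R_k$ and each $Y_n$ is a function of $C_n$.

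#### 1) Passing to virtual values on one side

Bei *et al.* [7] proved the next inequality for equal lots. The contraction of ranks and the weights below are theirs. Their proof uses the fact that a matched trader keeps his partner when his value rises, which fails for unequal lots. We avoid it by resampling.

**Lemma 1.** $W(X,Y)\le\frac e2\,[\,W(\varphi X,Y)+W(X,\psi Y)\,]$.

*Proof.* Represent the $X_k$ and the $-Y_n$ by independent uniform ranks. Let $M^*(\mathbf u)$ be the optimal block at ranks $\mathbf u$, with ties broken by a fixed order. Let $z_i(u)$ be trader $i$'s expected lot in $M^*$ given his rank $u$. Adding the two optimality inequalities shows that a buyer's lot cannot fall when his value rises, and likewise for a seller whose cost falls. So $z_i$ is a nonnegative, nonincreasing step function.

Fix $h\in[0,1]$. Put $\theta_i=e^{-h}$ for buyers and $\theta_i=e^{h-1}$ for sellers. Call trader $i$ *active* if $u_i\le\theta_i$. Let $\tilde u_i=u_i/\theta_i$ if he is active, and let $\tilde u_i$ be a fresh uniform variable otherwise. The $\tilde u_i$ are independent and uniform, and they are independent of the set of active traders.

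Let $M_h$ consist of the pairs of $M^*(\tilde{\mathbf u})$ in which both traders are active. It is a block, so
$$\frac{W(\varphi X,Y)+W(X,\psi Y)}2\ge\int_0^1\mathbb E\sum_{M_h}a_{kn}\big[(1-h)(\varphi X_k-Y_n)+h(X_k-\psi Y_n)\big]dh.\tag{1}$$

At rank $u\le e^{-h}$, buyer $k$'s expected lot in $M_h$ is $e^{h-1}z_k(ue^h)$. At other ranks it is zero. His terms in (1) are therefore linear in $z_k$, which is a nonnegative combination of indicators $\mathbf 1[u\le s]$.

For one such indicator, put $H(h)=\int_0^{se^{-h}}x_k(u)\,du$. By (V2), the integral of $\varphi X_k$ over the same interval is at least $-H'(h)$ for almost every $h$. So the buyer's terms are at least
$$\int_0^1e^{h-1}\big[hH(h)-(1-h)H'(h)\big]dh=\Big[-(1-h)e^{h-1}H(h)\Big]_0^1=\frac{H(0)}e .$$
Buyer $k$ thus contributes at least $\mathbb E[z_kX_k]/e$. Replacing $h$ by $1-h$ shows that seller $n$ contributes at least $-\mathbb E[z_nY_n]/e$. These terms sum to $W(X,Y)/e$. ∎

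#### 2) Thresholds

A *threshold system* $t$ consists of nonnegative functions $t_k(R_k)$ and $t_n(C_n)$ and a number $\lambda\ge0$. Its cost is
$$|t|=\sum_k\mathbb Et_k+\sum_n\mathbb Et_n+A\lambda.$$
The *slack* of a pair in the market $(X,Y)$ is
$$\delta_{kn}=a_{kn}(X_k-Y_n)-t_k-t_n-\lambda .$$
For seller $n$ with cost $c$, one of his books $j$, and a markup $\mu\ge0$, define
$$D_{nj}(\mu\mid c)=\sum_{k\in\mathcal K_j}\Pr(\delta_{kn}\ge\mu\mid C_n=c),\qquad\Pi_n(c)=\sum_j\max_{\mu\ge0}\mu\,D_{nj}(\mu\mid c).$$
Let $\Pi_S=\sum_n\mathbb E\,\Pi_n(C_n)$. Define $D_{kj}$, $\Pi_k$ and $\Pi_B$ for buyers in the same way.

Call $t$ *seller-thin* if $\sum_jD_{nj}(0\mid c)\le1/4$ for all $n$ and $c$. Raising thresholds, lowering $X$ or raising $Y$ can only lower the slacks. These changes therefore preserve thinness and do not increase $\Pi_S$ or $\Pi_B$.

**Lemma 2.** *For every $t$, $W(X,Y)\le|t|+\frac e2(\Pi_S+\Pi_B)$.*

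*Proof.* A block uses each trader at most once and has at most $A$ pairs. Hence $W(X,Y)\le|t|+\sum_{(k,n)}\mathbb E\,\delta_{kn}^+$.

For a single variable $X$ and a number $y$, the definition of $\varphi$ gives
$$\mathbb E(\varphi X-y)^+=\max_{\mu\ge0}\mu\Pr(X\ge y+\mu).$$
So Lemma 1, for one buyer with law $F$ and one seller with law $G$, reads
$$\iint(x-y)^+dF\,dG\le\frac e2\Big[\int\max_{\mu\ge0}\mu F([y+\mu,\infty))\,dG(y)+\int\max_{\mu\ge0}\mu G((-\infty,x-\mu])\,dF(x)\Big].$$
By scaling, this holds for all finitely supported measures.

In book $j$, take $F$ to be the sum of the laws of $a_jX_k-t_k-\lambda$ over $k\in\mathcal K_j$. Take $G$ to be the sum of the laws of $a_jY_n+t_n$ over $n\in\mathcal N_j$. Summing over the books proves the lemma. ∎

#### 3) Thresholds from an equilibrium

When a maker changes his quotes, the miner may rearrange the whole block. The next lemma bounds a taker's contribution uniformly over all such changes.

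**Lemma 3.** *Let weights $w$ be given on a set of pairs, and let $V$ be the largest weight of a block. There are numbers $\nu_k\ge0$ with $\sum_k\nu_k\le4V$ and the following property. Fix any $k$ and $n$, and arbitrarily add, delete or reweight pairs containing $n$. Then the best block without the pair $(k,n)$ outweighs the best block without buyer $k$ by at most $\nu_k+V/A$.*

*Proof.* Consider an auxiliary problem with weights $w-V/A$ and no size limit. Each buyer may be used once and each seller four times.

A solution splits into four matchings. In any matching, fewer than $A$ pairs have $w>V/A$, since otherwise some block would outweigh $V$. These pairs form a block, so the auxiliary optimum is at most $4V$.

Fix an optimal solution. Duality for bipartite matching gives $\nu_k,P_n\ge0$ with $\sum_k\nu_k\le4V$ and
$$\nu_k+P_n\ge w_{kn}-V/A$$
for all pairs. Equality holds on chosen pairs, and a seller with $P_n>0$ is used four times.

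Now make the change at $n$ and remove buyer $k$. Finding the best block is a network flow problem. It has optimal nonnegative duals $u_{k'}$ for buyers, $\pi_{n'}$ for sellers, and $\lambda'$ for the size limit. Let
$$S=\{n'\ne n:\ \pi_{n'}+\lambda'<P_{n'}\}.$$
Suppose that $S$ is nonempty. The auxiliary solution assigns at least $4|S|-1$ buyers other than $k$ to sellers in $S$. If $k'$ is one of them and is assigned to $n'$, then
$$u_{k'}\ge w_{k'n'}-\pi_{n'}-\lambda'>w_{k'n'}-P_{n'}=\nu_{k'}+V/A\ge0 .$$
So a best block matches $k'$ to some seller $n''$. If $n''\ne n$, then
$$w_{k'n''}-\pi_{n''}-\lambda'=u_{k'}>\nu_{k'}+V/A\ge w_{k'n''}-P_{n''},$$
and hence $n''\in S$. This gives $4|S|-1\le|S|+1$, a contradiction.

Thus $S$ is empty. Restore buyer $k$ with dual value $\nu_k+V/A$. The dual constraint of every pair $(k,n')$ with $n'\ne n$ then holds, and weak duality finishes the proof. ∎

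Let $sw_S$ be the equilibrium welfare when sellers make, and $sw_B$ the equilibrium welfare when buyers make. Then $sw=(sw_S+sw_B)/2$.

**Lemma 4.** *If every miner has depth $r$, the market $(\Phi^r,C)$ has a seller-thin threshold system with*
$$|t|+\tfrac e2\Pi_S\le24\,sw_S+2N\epsilon .$$

*Proof.* **Choice of thresholds.** Let $\omega$ be a draw of the miner, all values and costs, and the equilibrium quotes when sellers make. Give each quoted pair the weight $a_{kn}s_k^m-p_{kn}$. Let $V$ and $\nu_k$ be as in Lemma 3, chosen by a fixed rule. Let $\beta_k\ge0$ be the weight of $k$'s pair in a fixed best block, or zero if he has none. Then $\sum_k\beta_k=V$.

Let $U_n(c)\ge0$ be seller $n$'s equilibrium payoff at cost $c$. Since $s_k^m\le R_k$,
$$sw_S\ge\mathbb EV+\sum_n\mathbb EU_n.\tag{2}$$
Define
$$t_k=2\,\mathbb E\nu_k+2\,\mathbb E[\nu_k+\beta_k\mid R_k],\qquad t_n=12U_n+2\epsilon,\qquad\lambda=6\,\mathbb EV/A .$$
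Then
$$|t|\le24\,\mathbb EV+12\sum_n\mathbb EU_n+2N\epsilon.\tag{3}$$

**A deviation.** Fix a seller $n$, a cost $c$, and markups $\mu_j\ge0$. Write $U=U_n(c)$. In each book with $D_{nj}(\mu_j\mid c)>0$, let him quote the largest multiple of $\epsilon$ strictly below $a_jc+t_n(c)+\mu_j$. Elsewhere he posts nothing. These quotes lie in $[0,a_j]$ because $\Phi^r\le1$. His profit on a sale in book $j$ is at least $12U+\mu_j+\epsilon$.

The *deviation market* at $\omega$ replaces $n$'s quotes by these. The variables $V,\nu_k,\beta_k$ still refer to the original quotes in $\omega$, and we do not condition $\omega$ on $C_n=c$. By independence, the deviation market has the distribution that this type faces when he deviates. He earns at most $U$ there, so he sells with probability at most $1/12$.

Fix a buyer $k\in\mathcal K_j$. Condition on a value $R_k=v$ for which $\delta_{kn}\ge\mu_j$ at cost $c$. The weight $w'$ of $(k,n)$ in the deviation market then satisfies
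$$w'>t_k(v)+\lambda\tag{4}$$
for every miner. We claim that $(k,n)$ is filled with conditional probability at least $1/3$.

Obtain $\hat\omega$ from $\omega$ by redrawing $R_k$, and mark quantities at $\hat\omega$ with hats. Then $\hat\omega$ has the unconditional distribution. Let $V_0$ be the best weight without $k$ and $n$. Let $V_0+g$ be the best weight without $k$ in the deviation market. Both are the same at $\omega$ and at $\hat\omega$. Also
$$V_0\le\hat V,\qquad V\le\hat V+\beta_k.$$

Apply Lemma 3 at $\hat\omega$ with all of $n$'s pairs deleted. Every block without $n$ has weight at most $V_0+\hat\nu_k+\hat V/A$. So if $g>\hat\nu_k+\hat V/A$, then $n$ sells in the deviation market at $\hat\omega$. Hence, with probability at least $11/12$,
$$g\le\hat\nu_k+\hat V/A.\tag{5}$$

Next apply Lemma 3 at $\omega$ with the deviating quotes. Every block without $(k,n)$ has weight at most $V_0+g+\nu_k+V/A$.

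On the other hand, take a block that attains $V_0$, drop its lightest pair if it is full, and add $(k,n)$. The result has weight at least $V_0-V_0/A+w'$. So, given (5), every best block contains $(k,n)$ whenever
$$w'>Z:=\hat\nu_k+\nu_k+\beta_k+3\hat V/A .$$
We have $\mathbb E[Z\mid R_k=v]=(t_k(v)+\lambda)/2$. By Markov's inequality and (4), $w'>Z$ with probability at least $1/2$. Since $\frac12-\frac1{12}\ge\frac13$, the claim follows.

**Conclusion.** Sum over buyers and their values. The equilibrium condition gives
$$\sum_j(12U+\mu_j+\epsilon)\,D_{nj}(\mu_j\mid c)\le3U .$$
Taking all $\mu_j=0$ shows that $t$ is seller-thin. Taking the maximizing markups gives $\Pi_n(c)\le3U_n(c)$. Now combine (2) and (3), using $12+3e/2\le24$. ∎

By the mirror argument, the market $(R,\Psi^r)$ has a buyer-thin system with $|t|+\frac e2\Pi_B\le24\,sw_B+2K\epsilon$.

#### 4) The surplus that sellers' prices miss

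**Lemma 5.** *If $t$ is seller-thin in the market $(X,Y)$, then*
$$W(X,Y)\le|t|+\tfrac e2\Pi_S+14\,W(X,\psi Y).$$

*Proof.* Put $\Gamma=W(X,\psi Y)$ and fix $\gamma>0$. We enlarge $t$ to a system $t'$. Keep the sellers' thresholds, and set
$$\lambda'=\lambda+4\Gamma/A+\gamma.$$
For buyer $k$ with $R_k=v$, consider $\Pi_k(v)$ computed with $\lambda'$ and the threshold $t_k(v)+\sigma$. This is a continuous, nonincreasing, nonnegative function of $\sigma\ge0$. It therefore has a fixed point $\sigma_k(v)$. Set $t'_k=t_k+\sigma_k$. Under $t'$ we have $\Pi_B=\Sigma$, where $\Sigma=\sum_k\mathbb E\sigma_k$. We will show that $\Sigma\le4\Gamma$.

**An auxiliary sale.** Let $\mu_{kj}$ be the maximizing markups in $\Pi_k$ under $t'$. In book $j$, let buyer $k$ offer the lot price
$$p_{kj}=a_jX_k-t_k'-\lambda'-\mu_{kj}.$$
Call $a_jX_k-p_{kj}$ his *margin*. Visit the sellers in a fixed order. Seller $n$ takes the available offer with the largest surplus $p_{kj}-a_jY_n$, provided that it is nonnegative. He breaks ties by the buyer's index. A buyer leaves after trading, and the sale stops after $A$ trades.

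Each seller faces a menu that is independent of his own cost. By the mirror image of (V3), the expected total margin is at most $\mathbb E\sum a_{kn}(X_k-\psi Y_n)$ over the resulting block, and hence at most $\Gamma$. Every margin exceeds $4\Gamma/A$, so the block fills with probability at most $1/4$.

Removing a buyer never increases the number of trades. To see this, ignore the size limit. By induction over the sellers, the set of available buyers in the full run contains the set in the reduced run. So every seller who trades in the reduced run also trades in the full run.

It follows that the run without buyer $k$ fills the block with probability at most $1/4$. This event is independent of $R_k$.

**One buyer's margin.** Condition on $R_k=v$, and let $\rho$ be the probability that $k$ trades. Say that $k$ *targets* seller $n\in\mathcal N_j$ if their slack under $t'$ is at least $\mu_{kj}$. This is equivalent to $p_{kj}-a_jY_n\ge t_n$.

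Condition also on a cost at which $k$ targets $n$. Then $n$ trades with $k$ unless one of the following occurs.

1. Buyer $k$ trades before $n$'s turn. This event does not depend on $C_n$ and has probability at most $\rho$.
2. The block fills before $n$'s turn without $k$ trading. Then the run without $k$ also fills it, so the probability is at most $1/4$.
3. Another buyer targets $n$. By thinness, the probability is at most $1/4$.

So $k$'s expected margin, given $R_k=v$, is at least
$$(\tfrac12-\rho)\sum_j\mu_{kj}D_{kj}(\mu_{kj}\mid v)=(\tfrac12-\rho)\,\sigma_k(v),$$
where $D_{kj}$ is computed under $t'$. It is also at least $\rho\,\sigma_k(v)$, because each of his margins is at least $\sigma_k(v)$. Averaging the two bounds gives $\sigma_k(v)/4$. Hence $\Sigma\le4\Gamma$.

Lemma 2, applied to $t'$, now gives
$$W(X,Y)\le|t|+\Sigma+4\Gamma+A\gamma+\tfrac e2(\Pi_S+\Sigma)\le|t|+\tfrac e2\Pi_S+(8+2e)\Gamma+A\gamma,$$
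where $\Pi_S$ is computed under $t$. Let $\gamma\to0$ and use $8+2e<14$. ∎

#### 5) The recursion

**Proof of Theorem 2.** Put
$$W_{i,l}=W(\Phi^i,\Psi^l),\qquad Q=48\,sw+2(K+N)\epsilon.$$
Let $t^S$ be the system from Lemma 4, and let $t^B$ be its mirror image. The two bounds in that lemma sum to $Q$.

Apply Lemma 2 to the market $(\Phi^r,\Psi^r)$ with the system $t^S+t^B$. Since $\Psi^r\ge C$, its $\Pi_S$ is at most that of $t^S$ in $(\Phi^r,C)$. Since $\Phi^r\le R$, its $\Pi_B$ is at most that of $t^B$ in $(R,\Psi^r)$. Therefore
$$W_{r,r}\le Q.\tag{6}$$

For every $l$, the system $t^S$ remains seller-thin in $(\Phi^r,\Psi^l)$, and its $\Pi_S$ does not increase. Lemma 5 and its mirror image give
$$W_{r,l}\le Q+14\,W_{r,l+1},\qquad W_{i,r}\le Q+14\,W_{i+1,r}.\tag{7}$$
Lemma 1 gives
$$W_{i,l}\le\tfrac e2\,(W_{i+1,l}+W_{i,l+1}).\tag{8}$$

We claim that for $0\le i,l\le r$,
$$W_{i,l}\le e^{\,r-\max\{i,l\}}\;15^{\,r-\min\{i,l\}}\,Q .$$
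Use downward induction on $i+l$. If $\max\{i,l\}=r$, the claim follows from (6) and (7). Otherwise, raising either index divides the claimed bound by $e$ or by $15$, and the claim follows from (8).

Taking $i=l=0$ gives $sw^{\rm opt}\le(15e)^rQ$. Finally, $15e<41$. ∎

### D. Depth Analysis

**Proof of Theorem 3.** Take one unit lot, and measure money in units of $1/L$. Let $R$ take the values $1,\dots,L$, with
$$u_v:=\Pr(R\ge v)=2^{1-v}.$$
Let $L+1-C$ be an independent copy of $R$.

We first show that there are integers $\kappa_i$, independent of $L$, such that $\Phi^i=R-i$ whenever $R\le L-\kappa_i$. Take $\kappa_0=0$, and suppose that the statement holds for $i$.

For $v<L-\kappa_i$, consider the line $u\mapsto u_v+(v-i-1)u$. It passes through the revenue points $(u_{v'},u_{v'}\Phi^i(v'))$ for $v'=v$ and $v'=v+1$, and it lies above the origin. It lies weakly above the point for $v'$ exactly when
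$$2^{v'-v}\ge\Phi^i(v')-v+i+1 .$$
For $v'\le L-\kappa_i$, this is the inequality $2^d\ge d+1$ for integers $d$. For larger $v'$, it follows from
$$2^{L-v-\kappa_i}\ge L-v+i+1,$$
which holds once $L-v$ is at least a suitable $\kappa_{i+1}>\kappa_i$. For these $v$, the line coincides with the concave majorant on $[u_{v+1},u_v]$. Thus $\Phi^{i+1}(v)=v-i-1$. The symmetric statement holds for the seller.

In equilibrium, a maker does not use a losing quote that is filled with positive probability. By Proposition 2, a trade therefore requires $\Phi^r\ge C$ or $R\ge\Psi^r$. In particular it requires
$$R-C\ge r,\quad\text{or}\quad R>L-\kappa_r,\quad\text{or}\quad C\le\kappa_r .$$

For each gap $d=R-C$ with $1\le d<L$, there are $L-d$ value pairs. Each has probability $2^{-L-1-d}$, multiplied by $2$ if $R=L$ and by $2$ if $C=1$. At most $2\kappa_r$ of them satisfy one of the last two conditions. For fixed $r$, uniformly in $\epsilon$,
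$$2^{L+1}sw^{\rm opt}\ge2L-O(1),\qquad2^{L+1}sw\le L\sum_{d\ge r}d\,2^{-d}+O(1)=L(r+1)2^{1-r}+O(1).$$
Letting $L\to\infty$ gives $\mathrm{PoA}\ge2^r/(r+1)$. ∎
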